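\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PL}{\mathcal{P}_{PL_\alpha}}

\begin{document}

\title{\bf\Large On elementary lower bounds for estimation of the missing mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Can a sample reveal, with small relative error, the total probability of the types it does not contain? Mossel and Ohannessian showed that no estimator achieves this for all discrete distributions. Ayed, Battiston, Camerlenghi and Favaro gave a second proof through the Dirichlet process, and used the stable process to show that $n^{-\alpha/2}$ is the best possible rate under power laws of index $\alpha\in(0,1)$. We prove the impossibility theorem with one recursion and two union bounds. The conclusion is slightly stronger than the known ones: for every estimator there is a single distribution under which, along a subsequence, the relative error is at least $1$ with probability tending to one. We also give elementary proofs of the lower bounds for power laws. No coupling, posterior distribution or limit theorem for random partitions is needed.

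\section{Introduction}

How much of a population belongs to types that a sample of size $n$ has failed to reveal? The question goes back at least to \citet{Goo53}. Let $P=\sum_j p_j\delta_{\theta_j}$ be an unknown discrete distribution on $[0,1]$, and let $\X_n=(X_1,\ldots,X_n)$ consist of independent draws from $P$. The quantity of interest is the missing mass
\[
M_n(P,\X_n)=\sum_j p_j\ind(\theta_j\notin\X_n).
\]
An estimator is a sequence of maps $\hat M_n:[0,1]^n\to[0,1]$. Since the missing mass tends to zero, it is natural to judge an estimator by its multiplicative loss
\begin{equation}\label{loss}
L_n(P)=\left|\frac{\hat M_n(\X_n)}{M_n(P,\X_n)}-1\right|.
\end{equation}

\citet{Oha12} proved that the Good--Turing estimator is consistent under \eqref{loss} when $P$ has a regularly varying tail, and that it can fail when $P$ is geometric. \citet{Mos19} proved that every estimator fails for some $P$. Their argument is an induction over dithered geometric distributions, with a coupling of two samples at each step. \citet{Aye18} gave a shorter proof, which draws $P$ from a Dirichlet process, identifies the posterior law of the missing mass as a Beta distribution, bounds the concentration of that law, and extracts a fixed $P$ by Fatou's lemma; see also \citet{Aye21}. With the same prior, \citet[Theorem 2]{Fav23} obtained $\sup_P\limsup_nP^n(L_n(P)>\epsilon)=1$ for each $\epsilon\in(0,1)$. For power laws of index $\alpha$, \citet{Aye18} showed that the Good--Turing estimator has rate $n^{-\alpha/2}$ and that no estimator improves on it. That lower bound rests on the posterior of the normalized stable process, a limit theorem for the number of observed types, and estimates for Beta densities.

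We give simpler proofs of these negative results. For the impossibility theorem, the idea is that an estimator takes only finitely many values on samples of a given size from a given finite set. The mass outside that set can be chosen afterwards, and we choose it to be at most half of every positive one among these values. For power laws, we rescale one block of atoms by an amount that the sample cannot detect, and use the fact that the missing mass is an affine function of that amount.

Both arguments have antecedents. For a single sample size, hiding a very small mass from the estimator is a known device: \citet[Section 3 and Appendix A.5]{Fav23} use it with two-point distributions and credit it to \citet[Section 3.1]{Mos19}. There it serves only to exclude consistency uniformly in $P$. Our observation is that it can be repeated infinitely often inside one distribution. Building $P$ step by step against the estimator is also the plan of \citet{Mos19}, and distributions that are hard at infinitely many scales are familiar from results on slow convergence, such as those of \citet{Ant01}. In the power-law case, one independent random parameter per scale is the usual tool for individual lower bounds \citep[Chapter 3]{Gyo02}, the chi-square comparison is standard \citep[Chapter 2]{Tsy09}, and Fatou's lemma is used as in \citet{Aye18}.

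Section \ref{sec:main} states the results, Section \ref{sec:disc} comments on them, and Section \ref{sec:proofs} contains the proofs, which use no result from the works just cited. Our notation is the following:
\begin{itemize}
\item $\mathcal P$ is the set of discrete distributions on $[0,1]$;
\item $P^n$ is the law of $\X_n$, and $\E_P$ is the corresponding expectation;
\item from now on $\theta_0,\theta_1,\ldots$ are fixed distinct points of $[0,1]$;
\item $C$ is a positive constant that depends only on $\alpha$ and may change between occurrences.
\end{itemize}

\section{Main results}\label{sec:main}

An estimator is \emph{consistent} if $P^n(L_n(P)>\epsilon)\to0$ for all $P\in\mathcal P$ and all $\epsilon>0$. Every distribution that we construct has infinite support, so its missing mass is positive and no convention about division by zero is involved. The first theorem contains the impossibility result of Mossel and Ohannessian as stated in Theorem 2.1 of \citet{Aye18}.

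\begin{theorem}\label{thm1}
For every estimator there are a distribution $P\in\mathcal P$ with infinite support and integers $n_1<n_2<\cdots$ such that
\[
P^{n_k}\big(L_{n_k}(P)\geq1\big)\geq1-ke^{-k}-\frac1k\qquad\text{for all }k\geq1.
\]
In particular, no estimator of the missing mass is consistent.
\end{theorem}

The threshold $1$ cannot be raised, because the estimator $\hat M_n\equiv0$ has loss exactly $1$.

\subsection{Lower bounds under power-law $P$}

Fix $\alpha\in(0,1)$. Let $\PL$ be the class of those $P\in\mathcal P$ for which $x^\alpha\,\#\{j:p_j\geq x\}$ has a finite positive limit as $x\downarrow0$. It contains every $P$ with $p_j\sim cj^{-1/\alpha}$ for some $c>0$. Lower bounds for $\PL$ carry over to the larger class of regularly varying distributions of index $\alpha$. The next statement is Theorem 2.2 of \citet{Aye18}.

\begin{theorem}\label{thm2}
For every estimator there is $P\in\PL$ such that, for all sequences $T_n\to0$,
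\[
\liminf_nP^n\big(L_n(P)<T_nn^{-\alpha/2}\big)=0.
\]
\end{theorem}

Theorem 2.3 of \citet{Aye18} bounds the minimax risk over $\PL$ from below by a multiple of $n^{-\alpha/2}$. In fact this risk does not decay at all, as follows from \citet[Theorem 3]{Fav23}. We include the sharp statement because it takes only one step of the construction behind Theorem \ref{thm1}.

\begin{theorem}\label{thm3}
For every $n\geq1$,
\[
\inf_{\hat M_n}\sup_{P\in\PL}\E_P\big(L_n(P)\big)=1.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The distribution in Theorem \ref{thm1} is given explicitly in terms of the estimator, and each of its masses is determined by finitely many values of the estimator. On the relevant event, the proof needs only that the target is positive and no larger than the missing mass. It therefore applies unchanged to the higher-order missing masses $\sum_jp_j^r\ind(\theta_j\notin\X_n)$, $r\geq1$, and recovers Theorem 2 of \citet{Fav23}.

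The earlier proofs carry some information beyond the impossibility statement that ours does not. They locate the bad distribution among those with roughly geometric tails, whereas ours decays faster than geometrically. Also, \citet{Mos19} fix the bad sample sizes in advance, whereas ours depend on the estimator.

The proof of Theorem \ref{thm2} uses only distributions with $p_j=cj^{-1/\alpha}(1+O(j^{-1/2}))$, with the same atoms and the same $c$. Thus the rate $n^{-\alpha/2}$ cannot be improved even if the atoms, the index and the leading constant are all known.

\section{Proofs}\label{sec:proofs}

The three proofs can be read independently of one another.

\subsection{Proof of Theorem \ref{thm1}}

Let $S_k=\{\theta_1,\ldots,\theta_k\}$ and $t_0=1$. For $k=1,2,\ldots$ define
\[
n_k=\left\lceil\frac{2k}{t_{k-1}}\right\rceil,\qquad t_k=\frac{v_k}{kn_k},
\]
where $v_k\in(0,1]$ is the smallest positive value of $\hat M_{n_k}$ on the finite set $S_k^{n_k}$, or $v_k=1$ if there is none. Then $0<t_k\leq t_{k-1}/2$, $t_k\leq v_k/2$ and $n_{k+1}\geq2/t_k>n_k$. Hence
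\[
P=\sum_{j\geq1}(t_{j-1}-t_j)\,\delta_{\theta_j}
\]
is a probability distribution with infinite support. It gives mass $t_k$ to the complement of $S_k$, and mass at least $t_{k-1}/2\geq k/n_k$ to each point of $S_k$.

Draw a sample of size $n_k$ from $P$. It misses some point of $S_k$ with probability at most $k(1-k/n_k)^{n_k}\leq ke^{-k}$, and it contains a point outside $S_k$ with probability at most $n_kt_k\leq1/k$. If neither happens, the set of observed values is exactly $S_k$. The missing mass is then $t_k$, while the estimate is either $0$ or at least $v_k\geq2t_k$. In both cases $L_{n_k}(P)\geq1$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $q_j=cj^{-1/\alpha}$ for $j\geq1$, with $c\leq1/4$ chosen so that $\sum_jq_j=1/4$. For a sequence $u=(u_k)_{k\geq0}$ in $[0,1]$, define $P_u=\sum_{j\geq0}p_j\delta_{\theta_j}$ by
\[
p_j=(1+2^{-k/2}u_k)\,q_j\quad\text{for }2^k\leq j<2^{k+1},\qquad p_0=1-\sum_{j\geq1}p_j.
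\]
Then $p_j\leq2q_j$ for $j\geq1$, so $p_0\geq1/2$. Also $p_j\sim q_j$, so $P_u\in\PL$. Write $du$ for the law under which the $u_k$ are independent and uniform on $[0,1]$. We claim that, for $s\geq1$, $\epsilon>0$ and all $n$ with $sn^{\alpha-1}<1/2$,
\begin{equation}\label{claim}
\int P_u^n\big(L_n(P_u)<\epsilon n^{-\alpha/2}\big)\,du\leq C\big(s^{-1/2}+\epsilon s^{1+1/\alpha}\big).
\end{equation}
The integrand is measurable, being a sum over the countably many possible samples.

The theorem follows from \eqref{claim}. Indeed, let
\[
f(u)=\inf_{m\in\mathbb N}\,\liminf_nP_u^n\big(L_n(P_u)<m^{-1}n^{-\alpha/2}\big).
\]
By Fatou's lemma, $\int f\,du\leq C(s^{-1/2}+m^{-1}s^{1+1/\alpha})$ for all $m$ and $s$. Letting $m\to\infty$ and then $s\to\infty$ shows that $f(u)=0$ for some $u$. A sequence $T_n\to0$ is eventually below each $1/m$, so this one $P_u$ works for all such sequences.

To prove \eqref{claim}, take $J=2^k$ with $sn^\alpha\leq J<2sn^\alpha$, and put $I=\{J,\ldots,2J-1\}$ and $Q=\sum_{j\in I}q_j$. Since $sn^\alpha\leq j<4sn^\alpha$ on $I$,
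\begin{equation}\label{block}
\frac{c\,(4s)^{-1/\alpha}}{n}\leq q_j\leq\frac1{4sn}\qquad\text{for }j\in I,
\end{equation}
and the average $Q/J$ obeys the same bounds. Fix all coordinates of $u$ other than $u_k$, and write $R_t$ for $P_u$ when $u_k=t$. Thus $R_t$ is obtained from $R_0$ by moving mass $tq_j/\sqrt J$ from $\theta_0$ to $\theta_j$ for each $j\in I$. Let $A_t$ be the set of samples for which $L_n(R_t)<\epsilon n^{-\alpha/2}$. By Fubini's theorem it suffices to bound $\int_0^1R_t^n(A_t)\,dt$ by the right-hand side of \eqref{claim}.

\medskip
\emph{The law of the sample hardly depends on $t$.} The likelihood ratio $dR_t/dR_0$ has, under $R_0$, mean $1$ and variance
\[
\frac{t^2Q}{J}+\frac{t^2Q^2}{J\,R_0(\{\theta_0\})}\leq\frac{2Q}{J}\leq\frac1{2sn}.
\]
By independence, $dR_t^n/dR_0^n$ has variance at most $(1+\frac1{2sn})^n-1\leq e^{1/(2s)}-1\leq1/s$. The Cauchy--Schwarz inequality gives
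\begin{equation}\label{change}
R_t^n(A_t)\leq R_0^n(A_t)+s^{-1/2}.
\end{equation}

\emph{A typical sample lies in $A_t$ for few values of $t$.} Let $M=M_n(R_0,\X_n)$, and let $B=\sum_{j\in I}q_j\ind(\theta_j\notin\X_n)$ be the part of $M$ that comes from $I$. From $p(1-p)^n\leq\min(1/n,p)$ and from \eqref{block}, respectively,
\[
\E_{R_0}(M)\leq\frac{n^\alpha+1}{n}+2\sum_{j>n^\alpha}q_j\leq Cn^{\alpha-1},
\qquad
\E_{R_0}(Q-B)\leq\sum_{j\in I}nq_j^2\leq\frac{Q}{4s}.
\]
By Markov's inequality, the event $G=\{M\leq sn^{\alpha-1},\ B\geq Q/2\}$ satisfies $R_0^n(G^c)\leq C/s$.

Fix a sample in $G$. It contains $\theta_0$, because $M<1/2$. Therefore
\[
M_n(R_t,\X_n)=M+\frac{tB}{\sqrt J}\leq2M\leq2sn^{\alpha-1}.
\]
If the sample also lies in $A_t$, then
\[
\left|\hat M_n(\X_n)-M-\frac{tB}{\sqrt J}\right|<2\epsilon s\,n^{\alpha/2-1}.
\]
Here $\hat M_n(\X_n)$, $M$ and $B$ do not depend on $t$. By \eqref{block} and $J\geq n^\alpha$, the coefficient of $t$ satisfies
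\[
\frac{B}{\sqrt J}\geq\frac{\sqrt J}{2}\cdot\frac QJ\geq\frac c2\,(4s)^{-1/\alpha}\,n^{\alpha/2-1}.
\]
So the values of $t$ for which the sample lies in $A_t$ are confined to an interval of length $C\epsilon s^{1+1/\alpha}$. Integrating \eqref{change} over $t$, we conclude that
\[
\int_0^1R_t^n(A_t)\,dt
\leq s^{-1/2}+R_0^n(G^c)+\E_{R_0}\left(\ind(G)\int_0^1\ind(\X_n\in A_t)\,dt\right)
\leq C\big(s^{-1/2}+\epsilon s^{1+1/\alpha}\big).
\]
This proves \eqref{claim}. \qed

\subsection{Proof of Theorem \ref{thm3}}

The estimator $\hat M_n\equiv0$ has risk $1$. Conversely, given $\hat M_n$, let $v=\hat M_n(\theta_0,\ldots,\theta_0)$. Take $R\in\PL$ with no atom at $\theta_0$, and for $t\in(0,1)$ let $P=(1-t)\delta_{\theta_0}+tR$, which again belongs to $\PL$. With probability $(1-t)^n$ all observations equal $\theta_0$, and then the missing mass is $t$. Hence
\[
\E_P\big(L_n(P)\big)\geq(1-t)^n\,|v/t-1|.
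\]
As $t\downarrow0$, the right-hand side tends to $1$ if $v=0$ and to infinity otherwise. \qed

\begin{thebibliography}{9}

\bibitem[Antos and Kontoyiannis(2001)]{Ant01}
Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Structures \& Algorithms} \textbf{19}, 163--193.

\bibitem[Ayed et al.(2018)]{Aye18}
Ayed, F., Battiston, M., Camerlenghi, F. and Favaro, S. (2018). On consistent estimation of the missing mass. arXiv:1806.09712.

\bibitem[Ayed et al.(2021)]{Aye21}
Ayed, F., Battiston, M., Camerlenghi, F. and Favaro, S. (2021). On consistent and rate optimal estimation of the missing mass. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{57}. doi:10.1214/20-AIHP1126.

\bibitem[Favaro and Naulet(2023)]{Fav23}
Favaro, S. and Naulet, Z. (2023). Optimal estimation of high-order missing masses, and the rare-type match problem. arXiv:2306.14998.

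\bibitem[Good(1953)]{Goo53}
Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} \textbf{40}, 237--264.

\bibitem[Gy\"orfi et al.(2002)]{Gyo02}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Mossel and Ohannessian(2019)]{Mos19}
Mossel, E. and Ohannessian, M. I. (2019). On the impossibility of learning the missing mass. \emph{Entropy} \textbf{21}, 28. First version: arXiv:1503.03613 (2015).

\bibitem[Ohannessian and Dahleh(2012)]{Oha12}
Ohannessian, M. I. and Dahleh, M. A. (2012). Rare probability estimation under regularly varying heavy tails. In \emph{Proceedings of the 25th Annual Conference on Learning Theory}.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

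\end{thebibliography}

\end{document}
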